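# Public-History Correlated Equilibrium of Constrained Markov Games: A Homological Algorithm and a Two-Constraint Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Ma and Zhou defined correlated equilibrium (CE) of finite-horizon constrained Markov games over joint policies that depend only on the public history. Such a policy keeps no hidden random seed, so equilibria cannot be averaged. We determine for which numbers of agents and constraints an approximate CE can be computed efficiently. We assume Slater's condition and an explicitly given game, and each agent's deviations are restricted by its own constraints.

When the numbers of agents and constraints are both fixed, we find an exactly feasible $\epsilon$-CE in time polynomial in the size of the game, $1/\epsilon$ and the inverse Slater slack. The algorithm is a backward induction over mod-2 chains of value vectors. With one constraint, we give a polynomial-time algorithm for any number of agents. With two constraints and many agents, whose action sets may depend on the state, the problem is PPAD-hard at inverse-polynomial relative accuracy. If the policy must be Markov, two agents and two constraints already give PPAD-hardness at this accuracy, and learning with $M$ agents takes $2^{\Omega(M)}$ episodes.

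## 1 Introduction

In a constrained Markov game [2], agents compete in a dynamic environment, and each must keep some expected totals above given thresholds. Since Nash equilibria are hard to compute, Chen, Ma and Zhou [1] proposed a notion of CE as a tractable substitute. They proved strong duality for it and proposed a primal-dual algorithm.

That algorithm does not settle tractability. Take one agent, one step, two actions with (objective, constraint) rewards $(1,0)$ and $(0,1)$, and threshold $1/2$. If the primal step returns pure best responses, at least half of the iterates violate the constraint by $1/2$. So the violation bound of [1, Theorem 3] fails as stated.

Bernasconi et al. [3] later showed that constrained CE is PPAD-hard in one-step games with two agents, but their number of constraints grows with the instance. For a fixed number of constraints, one-step games are tractable [4]. These results leave open dynamic games with few constraints, such as a transmitter and a jammer with one power budget each.

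The natural approach is to average equilibria of nearby Lagrangian games until the constraints are met. The definition in [1] does not allow this, because a policy remembers only what was played. Suppose agent 1 can stop and receive $1$, or continue, after which an indifferent agent 2 gives it $0$ or $2$. Both "stop" and "continue and receive $2$" are CE outcomes. Their even mixture is not, since agent 1 would always continue. Equilibrium outcomes thus form nonconvex sets even without constraints. **This paper determines when the CE of [1] can be computed despite this nonconvexity.**

### 1.1 Our Contributions

Let $M$ be the number of agents and $D$ the number of distinct constraints. In the model of Section 2 and under Slater's condition, we obtain the following classification.

| | Public-history CE | Markov CE |
|---|---|---|
| $D=1$, any $M$ | polynomial (Theorem 4) | polynomial (Theorem 4) |
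| fixed $M,D\ge2$ | polynomial (Theorem 3) | PPAD-hard (Theorem 2) |
| $D=2$, unbounded $M$ | PPAD-hard (Theorem 1) | PPAD-hard (Theorem 2) |
| $M=2$, unbounded $D$ | PPAD-hard [3] | PPAD-hard [3] |

The main positive result is Theorem 3. Its algorithm propagates a polynomial-size topological summary of the equilibrium values, which is enough for a fixed-point argument at the initial state.

The main negative result is Theorem 1. It reduces the number of constraints needed for hardness from polynomially many to two, and it holds for arbitrary history-dependent policies.

The second row shows a separation that is absent without constraints, where backward induction finds a Markov CE. With two constraints, dependence on the history is necessary for tractability, unless PPAD is solvable in polynomial time.

### 1.2 Other Related Work

**Markov games.** Ni et al. [5] study existence and characterizations of constrained CE. Hardness is known for stationary equilibria of unconstrained infinite-horizon games [6–8], and our use of one state per gate follows [6, 7]. In unconstrained finite-horizon games, Markov CE can be learned with a number of episodes polynomial in $M$ [9]. Recursion over sets of equilibrium values goes back to [10], and [11] approximates such sets when they are convex. Normal-form correlation in unconstrained games is studied in [12].

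**Topological tools.** Homological fixed-point arguments for set-valued maps go back to [13], and chain maps that select from such maps are used in computational homology [14]. Our reductions start from two-dimensional discrete Brouwer [15] and use the averaging technique of [16]. The fact that a Gray-code expansion has at most one undetermined digit is known from exact real computation [17].

## 2 Preliminaries of Constrained Markov Game

A game has $M$ agents, horizon $H$, a finite set of $S$ states and transition kernels $P_h(\cdot|s,a)$. Action sets are finite and may depend on the step and the state. By prepending a step, we may assume a fixed initial state $s_1$.

Each agent $m$ has an objective reward. Each constraint $j\in\{1,\dots,D\}$ has a reward and a threshold $c_j\in[0,H]$. All rewards lie in $[0,1]$, and $r_h(s,a)\in[0,1]^{M+D}$ collects them. Agent $m$ is subject to a set $I_m$ of constraints, and every constraint belongs to some $I_m$. The input lists all rewards and transition probabilities as rationals and has length $|G|$.

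As in [1], a *joint policy* $\pi$ draws the joint action from $\pi_h(\cdot|s_{1:h},a_{1:h-1})$, where $a_{1:h-1}$ are the actions actually played. It is *Markov* if $\pi_h$ depends only on $s_h$. A *modification* $\phi$ of agent $m$ replaces its recommended action by a random action, depending on the recommendation and the history. The resulting policy is $\phi\circ\pi$.

Let $V(\pi)\in[0,H]^{M+D}$ be the expected total reward vector, with objective coordinates $V^{(m)}$ and constraint coordinates $V_j$. Put $g_j=V_j-c_j$.

**Definition 2.1 (Approximate CE).** *The gap of $\pi$ is the maximum of $V^{(m)}(\phi\circ\pi)-V^{(m)}(\pi)$ over agents $m$ and their modifications $\phi$ with $g_j(\phi\circ\pi)\ge0$ for all $j\in I_m$. A policy with gap at most $\epsilon$ is an $\epsilon$-CE if all $g_j(\pi)\ge0$. It is a weak $\epsilon$-CE if all $g_j(\pi)\ge-\epsilon$.*

This is the gap in eqs. (4)–(5) of [1]. Our algorithms return an $\epsilon$-CE, and our lower bounds hold for weak $\epsilon$-CE. Definition 3.2 of [1] can also be read as requiring deviations to respect every agent's constraints. The algorithms remain valid under that reading, while the lower bounds are for the definition above.

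**Assumption 1 (Slater's condition).** *For a given $\xi\in(0,1]$, every joint policy $\pi$ and every agent $m$ admit a modification $\phi$ with $g_j(\phi\circ\pi)\ge\xi$ for all $j\in I_m$.*

## 3 Hardness with Two Constraints

In the computational lower bounds, a policy may be output in any form from which its action probabilities can be computed in polynomial time. Values range over $[0,H]$, so $\epsilon=1$ means relative accuracy $1/H$.

**Theorem 1 (Public-history CE).** *Under Assumption 1, finding a weak $\epsilon$-CE is PPAD-hard for $D=2$, $\epsilon=\xi=1$ and unbounded $M$. This holds when, at each state, at most two agents have more than one action and none has more than three.*

**Theorem 2 (Markov CE).** *Let Assumption 1 hold with $D=2$, $\epsilon=\xi=1$ and at most two actions per agent.*

1. *For $M=2$, finding a Markov weak $\epsilon$-CE is PPAD-hard.*
2. *Suppose the game is unknown and is observed through episodes. There are games with $M$ agents and $S,H\le\mathrm{poly}(M)$ on which outputting a Markov weak $\epsilon$-CE with probability $2/3$ requires $2^{\Omega(M)}$ episodes.*

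At this accuracy, two multipliers carry only $O(\log H)$ meaningful bits. The reductions let the policy supply the remaining bits, one per constant number of steps. The accumulated errors are arbitrary, but a Gray code ensures that the bits always identify one cell of an exponentially fine grid. The two constraints then force this cell to solve a Brouwer instance.

Theorem 1 faces two further obstacles. A history-dependent policy can use different bits on different branches, and it can make threats off the path of play. We remove both by using a game with a single continuing history, which every equilibrium follows with high probability. The proofs are in Appendices B–D.

## 4 A Homological Primal-Dual Algorithm

### 4.1 A Certificate for Correlated Equilibrium

For $\lambda\in\mathbb R^D_+$ and $v\in\mathbb R^{M+D}$, define
$$L^{(m)}_\lambda(v)=v^{(m)}+\sum_{j\in I_m}\lambda_jv_j,\qquad \mathrm{Reg}_\lambda(\pi)=\max_{m,\phi}L^{(m)}_\lambda\big(V(\phi\circ\pi)-V(\pi)\big).$$
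The same notation applies to policies starting at any step and state. Set $\Lambda=\lceil(H+1)/\xi\rceil+1$ and $B=1+D\Lambda$.

**Lemma 4.1 (Certificate).** *Let Assumption 1 hold and let $\epsilon\le1$. If $\mathrm{Reg}_\lambda(\pi)+\sum_j\lambda_j\,g_j(\pi)_+\le\epsilon$, then $\pi$ has gap at most $\epsilon$, and $\lambda_j\le\Lambda-1$ for all $j$.*

### 4.2 Backward Induction over Chains

Put $\delta=1/\lceil14BH^2/\epsilon\rceil$. Let $K$ be the standard (Kuhn) triangulation of the $\delta$-grid on $[0,\Lambda]^D$. Fix a total order on its vertices, and list every simplex in that order. All distances are in $\ell_\infty$.

A *$k$-chain* is a formal sum, modulo 2, of ordered tuples $[v_0,\dots,v_k]$ of points, with repeated points allowed. The boundary $\partial$ of a tuple is the sum of the tuples obtained by deleting one entry. The boundary of a point is zero.

A *table* $\Phi$ assigns a $k$-chain $\Phi(\sigma)$ to each $k$-simplex $\sigma$ of $K$. It must send each vertex to a single point and satisfy $\partial\Phi(\sigma)=\Phi(\partial\sigma)$. An example is $\mathrm{Id}(\sigma)=\sigma$. We use three operations, each of which produces a table (Lemma E.1).

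- **Mapping.** Apply an arbitrary function to every point.
- **Subdivision.** Replace each tuple by its barycentric subdivision.
- **Product.** Define
$$(\Phi\smile\Psi)[\lambda_0,\dots,\lambda_k]=\sum_{i=0}^k\Phi[\lambda_0,\dots,\lambda_i]\times\Psi[\lambda_i,\dots,\lambda_k].\tag{1}$$
Here $\times$ is bilinear. The chain $[u_0,\dots,u_p]\times[v_0,\dots,v_q]$ has one tuple for each monotone lattice path from $(0,0)$ to $(p,q)$, which lists the pairs $(u_i,v_l)$ along that path.

**Algorithm 1: Homological backward induction**

**Initialize:** for each $s$, let $\Phi_{H+1,s}$ be the image of $\mathrm{Id}$ under the constant map to $0\in\mathbb R^{M+D}$.

**For** $h=H,\dots,1$ and each state $s$:

1. Form the product $\Psi$ of $\mathrm{Id}$ with one copy of $\Phi_{h+1,s'}$ for each pair $(a,s')$ of a joint action and a next state. Its points have the form $y=(\lambda,(v_{a,s'}))$.
2. For each point $y$, put $Q_y(a)=r_h(s,a)+\sum_{s'}P_h(s'|s,a)v_{a,s'}$. Use a deterministic LP solver to find a CE $x_y$ of the unconstrained one-step game with payoffs $L^{(m)}_\lambda(Q_y(a))$. Map $y$ to $z(y)=\sum_ax_y(a)Q_y(a)$.
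3. Subdivide $\lceil(D+1)\ln(H/\delta)\rceil$ times. Round all coordinates down to multiples of $\delta$ and cancel equal tuples in pairs. Call the result $\Phi_{h,s}$.
4. Each point of $\Phi_{h,s}(\sigma)$ is the rounding of a convex combination $\sum_i\theta_iz(y_i)$, for some tuple $[y_0,\dots,y_k]$ of $\Psi(\sigma)$. Store the following policy with it: play $\sum_i\theta_ix_{y_i}$, and after $(a,s')$ follow the policy stored with component $(a,s')$ of $y_0$.

**Output:** put $\gamma=3H\delta$ and
$$\psi_j(\lambda,v)=\begin{cases}-1&\text{if }\lambda_j=0,\\ +1&\text{if }\lambda_j=\Lambda,\\ v_j-c_j-\gamma&\text{otherwise.}\end{cases}$$
Find a tuple of $\mathrm{Id}\smile\Phi_{1,s_1}$ on which every $\psi_j$ takes both a nonnegative and a nonpositive value. Return the policy stored with the value component of its first point.

**Technical novelty.** A continuous selection of equilibria would support a fixed-point argument, but its complexity can multiply at every step. Cancellation modulo 2 stops this growth, because a rounded chain has at most as many tuples as the value grid allows. The product (1) is also essential. Enumerating a continuation value for each joint action takes exponential time. In a product of tables, each term has at most $D$ factors that are not single points.

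## 5 Correctness and Running Time

**Theorem 3 (Fixed numbers of agents and constraints).** *Let Assumption 1 hold and let $\epsilon\in(0,1]$. Algorithm 1 returns an $\epsilon$-CE in time*
$$\big(|G|/(\xi\epsilon)\big)^{O(D^2(M+D))}.$$
*The policy is a finite automaton whose memory is updated deterministically from the observed actions and states.*

The exponent does not depend on the horizon or on the numbers of states and actions. Unless PPAD is solvable in polynomial time, it cannot be made independent of $M$ (Theorem 1) or of $D$ [3], and the output cannot be made Markov (Theorem 2).

With one constraint, the topological argument reduces to a sign change, which can be followed by bisection one step at a time.

**Theorem 4 (One constraint).** *Let Assumption 1 hold with $D=1$, and let $\epsilon\in(0,1]$. For any $M$, a Markov $\epsilon$-CE can be computed in time polynomial in $|G|$ and $\log(1/(\xi\epsilon))$.*

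The single constraint may be shared by any set of agents.

## 6 Conclusion

For explicitly given games under Slater's condition, the CE of [1] can be approximated efficiently when there is one constraint, or when the numbers of agents and constraints are both bounded. Two constraints make it PPAD-hard with many agents, and make Markov CE PPAD-hard with two agents.

**Limitations:** Algorithm 1 needs the model and has a large exponent. The lower bounds concern inverse-polynomial relative accuracy, and they do not apply to correlation devices with hidden memory. Theorem 1 uses state-dependent action sets. The complexity at constant relative accuracy is left open.

# Appendix

## A Properties of the Lagrangian

*Proof of Lemma 4.1.* For every agent $m$ and modification $\phi$, the hypothesis gives
$$V^{(m)}(\phi\circ\pi)+\sum_{j\in I_m}\lambda_jg_j(\phi\circ\pi)\le V^{(m)}(\pi)+\epsilon.\tag{2}$$
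For feasible $\phi$ the sum is nonnegative, which bounds the gap. For the modification of Assumption 1, we get $\xi\lambda_j\le H+1$ for all $j\in I_m$. ∎

The *swap regret* of a distribution in a one-step game is the most that one agent gains by modifying its recommendation. It is convex in the distribution.

**Lemma A.1.** *Suppose $\pi$ plays $x$ at $(h,s)$ and follows $\pi_{a,s'}$ after $(a,s')$. Let $Q(a)=r_h(s,a)+\sum_{s'}P_h(s'|s,a)V(\pi_{a,s'})$. Then $\mathrm{Reg}_\lambda(\pi)$ is at most the swap regret of $x$ in the game $L_\lambda(Q)$, plus $\max_{a,s'}\mathrm{Reg}_\lambda(\pi_{a,s'})$.*

*Proof.* The continuation depends only on the played action and the next state. So if $a$ is played, a deviating agent $m$ obtains at most $L^{(m)}_\lambda(Q(a))$ plus the largest continuation regret. Take expectations over the modified first action. ∎

**Lemma A.2.** *Let Assumption 1 hold, let $\pi$ be a weak $\epsilon$-CE, and fix an agent $m$. There is $\mu\in\mathbb R_+^{I_m}$ such that (2) holds with $\lambda=\mu$ for all $\phi$. The agent's Lagrangian regret at $\mu$, and each product $\mu_jg_j(\pi)$, are at most $(1+\|\mu\|_1)\epsilon$.*

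*Proof.* The first claim is strong duality [1, Theorem 2]. Equivalently, it is LP duality for the constrained decision process whose states are pairs of a history and a recommendation. The regret bound follows from (2) and $g_j(\pi)\ge-\epsilon$. The identity modification gives $\sum_j\mu_jg_j(\pi)\le\epsilon$, and the last bound follows. ∎

**Lemma A.3.** *Suppose two agents have one-step payoffs $u$ and $-u$, up to terms independent of their own actions. If neither gains more than $\nu/2$ by switching to a fixed action, then their marginals $x_1,x_2$ satisfy $\max u(\cdot,x_2)-\min u(x_1,\cdot)\le\nu$. In particular, neither gains more than $\nu$ by deviating from $x_1\times x_2$.*

*Proof.* Add the two regret inequalities. The expectation of $u$ under the joint distribution cancels. ∎

## B A Noisy Circuit with Two Feedback Wires

Let $\eta=10^{-3}$ and $\mathrm{clip}(t)=\min(1,\max(0,t))$. A *circuit* has nodes $1,\dots,N$, of which $1$ and $2$ are inputs. Each node $k\ge3$ has a rational affine function
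$$\ell_k(y)=b_k+\sum_{i<k}b_{ki}y_i,\qquad |b_k|+\sum_i|b_{ki}|\le1000.$$
For the inputs we set all coefficients to zero. Two nodes $o_1,o_2\ge3$ are outputs. A *solution* is a vector $y\in[0,1]^N$ such that:

- **(C1)** $|y_k-\mathrm{clip}\,\ell_k(y)|\le\eta$ for all $k\ge3$;
- **(C2)** for $j=1,2$, if $y_j<7/8$ then $y_{o_j}\ge1/2-\eta$;
- **(C3)** for $j=1,2$, if $y_j>1/8$ then $y_{o_j}\le1/2+\eta$.

**Lemma B.1.** *Finding a solution is PPAD-hard.*

*Proof.* We use the following PPAD-hard problem [15]. A Boolean circuit colours $\{0,\dots,T\}^2$, where $T=2^n-1$, with colours $0,1,2$. Colour $0$ is absent where some coordinate is $0$. Colour $j\in\{1,2\}$ is absent where coordinate $j$ is $T$. The task is to find a unit square containing all three colours.

*Digits.* For each input $j$, put $t_1=y_j$ and compute $t_2,\dots,t_n$ with the nodes
$$u=\mathrm{clip}(t_i-\tfrac12),\qquad u'=\mathrm{clip}(\tfrac12-t_i),\qquad t_{i+1}=\mathrm{clip}(\tfrac32-4u-4u').$$
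By (C1), $t_{i+1}$ is within $9\eta$ of $\mathrm{clip}(3/2-4|t_i-1/2|)$. Hence:

- if $t_i\in[3/8,5/8]$, then $t_{i+1}\ge7/8$;
- if $t_i\le1/8$ or $t_i\ge7/8$, then $t_{i+1}\le1/8$.

So at most one $t_i$ lies in $[3/8,5/8]$. Read each other $t_i$ as the nearer of $0$ and $1$. The digits after the undetermined one, if there are any, are $1,0,\dots,0$. In the reflected Gray code, the two completions of such a word encode consecutive integers. Moreover, $y_j\le1/8$ gives the word $00\cdots0$, which encodes $0$. Likewise $y_j\ge7/8$ gives $10\cdots0$, which encodes $T$.

*Copies.* Put $\theta_r=3/8+(r-1)/400$. For $r=1,\dots,100$, copy $r$ has a *threshold node* $\mathrm{clip}(400(t-\theta_r))$ for each of the $2n$ values $t$. Call the copy *good* if no such $t$ lies in $(\theta_r,\theta_{r+1})$. At most two copies are not good. In a good copy, the threshold nodes are within $\eta$ of bits that encode a grid point. All these points lie in one unit square.

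In each copy, decode the Gray code and evaluate the colouring with NAND nodes $\mathrm{clip}(5-3u-3u')$. These nodes preserve being within $\eta$ of the correct bit. We obtain nodes $\chi_{r,0},\chi_{r,1},\chi_{r,2}$ that, in good copies, are within $\eta$ of the colour indicators. The outputs are given by
$$\ell_{o_j}=\tfrac12+\tfrac1{200}\sum_r(\chi_{r,0}-\chi_{r,j}).$$

*Correctness.* Let $100\alpha_i$ be the number of good copies of colour $i$. Then $\alpha_0+\alpha_1+\alpha_2\ge0.98$ and
$$|2y_{o_j}-1-(\alpha_0-\alpha_j)|\le0.02+4\eta.$$
If $y_j\ge7/8$, then $\alpha_j=0$ by the boundary rule. Otherwise (C2) applies. In both cases $\alpha_j\le\alpha_0+0.03$, and therefore $\alpha_0>0.3$.

Since colour $0$ occurs, both inputs exceed $1/8$. Now (C3) gives $\alpha_j\ge\alpha_0-0.03>0$ for $j=1,2$. So the square contains all three colours. ∎

If (C1) fails at node $k$, then one of the following holds:
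$$y_k>\max(\ell_k(y),0)+\eta\qquad\text{or}\qquad y_k<\min(\ell_k(y),1)-\eta.\tag{3}$$

**Conventions for Appendices C and D.** We pad the circuit so that $N$ exceeds a large absolute constant. All $O(\cdot)$ and $o(\cdot)$ terms are uniform as $N\to\infty$. Unspecified rewards are zero, and the sink is an absorbing state with zero rewards.

We first use signed rewards bounded by an integer $R\le\mathrm{poly}(N)$, an inverse-polynomial $\epsilon$, and Slater slack at least $\epsilon$. To normalize, replace each reward $r$ by $(r+R)/(2R)$. Then stretch each step into $2R/\epsilon$ steps, using states without choices that remember the reward vector and the next state and repeat that reward. Transform the thresholds accordingly. This multiplies all value differences and constraint slacks by $1/\epsilon$. The resulting game has polynomially many states and steps, and $\epsilon=\xi=1$.

## C Proof of Theorem 1

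Set $q=N^{-2}$, $p=N^{-3}$, $\kappa=N^{-8}$ and $\epsilon=N^{-15}$.

**The game.** Each node $k$ has a state and two agents of its own, an *auditor* and a *worker*. Only these two have a choice at state $k$.

- The auditor can pass, inspect or cap. Let $a$ and $e$ be the indicators of inspecting and capping.
- The worker can pass, work or cap. Let $w$ and $f$ be the indicators of working and capping.

If both pass and $k>1$, play moves to state $k-1$. Otherwise it moves to the sink. At state $k$, auditor $k$ receives
$$e(w-p)-f(a-2q)+\kappa w(q-a)-\kappa pb_k\mathbf 1\{\text{both pass}\}.$$
It also receives $-\kappa b_{ki}$ when worker $i<k$ works. Worker $k$ receives the negatives of these rewards.

For $j=1,2$, there is also a private state where auditor $j$ may *pay* a cost $\kappa$, after which play moves to the sink. The initial state is uniform over state $N$ and the two private states.

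Only auditors $1$ and $2$ are constrained. Constraint $j$ belongs to auditor $j$ and has threshold $q/2$. Its reward is $1$ when auditor $j$ inspects, $q/p$ when worker $o_j$ works, and $1$ when auditor $j$ pays. Paying guarantees slack at least $1/4$, so Assumption 1 holds.

Let $\pi$ be a weak $\epsilon$-CE. Exactly one history leads to state $k$. Let $A_k,E_k,W_k,F_k$ be the means of $a,e,w,f$ at that history, and let $X_j$ be the probability of paying at private state $j$. We show that $y_k=\min(1,W_k/p)$ solves the circuit.

Let $\mu_1,\mu_2$ be the multipliers of Lemma A.2, and put $\mu_k=0$ for $k\ge3$. Applying (2) to the modification that always pays gives $\mu_j/4\le\kappa/3+\epsilon$. Hence $\mu_j\le2\kappa$, and all Lagrangian regrets are at most $2\epsilon$.

Let $\tau_k$ be auditor $k$'s expected total reward from state $k$ onward if both agents pass there. For every policy, $|\tau_k|\le1000\kappa$ and $\tau_1=\tau_2=0$. Dropping the index $k$, the Lagrangian one-step game at state $k$ has the form of Lemma A.3, with mixed extension
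$$u=E(W-p)-F(A-2q)+\kappa W(q-A)+\mu A+\tau(1-A-E)(1-W-F).$$

**Step 1: every node is reached.** Suppose state $k$ is reached with probability at least $1/4$. Considering deviations at this state alone, Lemma A.3 applies with $\nu=O(\epsilon)$.

The game $u$ differs entrywise by $O(\kappa)$ from $u_0=E(W-p)-F(A-2q)$. In $u_0$, by passing or capping, the auditor can obtain $2qF+(W-p)_+$. Similarly the worker can hold $u_0$ to $-pE-(A-2q)_+$. Therefore
$$2qF+(W-p)_++pE+(A-2q)_+=O(\kappa).$$
It follows that $E,F=o(p)$, $W\le p+o(p)$ and $A\le2q+o(q)$. So both agents pass with probability at least $1-3q$.

Since $3qN=o(1)$, induction from $k=N$ downward shows that every state $k$ is reached with probability $(1-o(1))/3$. The bounds above thus hold at every node, and
$$W_k=p(y_k+o(1)),\qquad \tau_k=-\kappa p\,(\ell_k(y)+o(1)),\tag{4}$$
$$3g_j(\pi)=A_j+q\,y_{o_j}+X_j-\tfrac32q+o(q).\tag{5}$$

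**Step 2: marginal incentives.** Moving probability from passing to another action changes $u$ at the rates
$$\begin{aligned}u_A&=-\tau(1-W-F)+\mu-\kappa W-F,&u_E&=W-p+O(\kappa),\\ u_W&=-\tau(1-A-E)+\kappa(q-A)+E,&u_F&=2q-A+O(\kappa).\end{aligned}$$
The auditor maximizes and the worker minimizes. Each passes with probability at least $1/2$. Lemma A.3 therefore gives
$$\max(-Au_A,\,-Eu_E,\,Wu_W,\,Fu_F)\le\nu,\qquad u_A\le2\nu,\qquad u_W\ge-2\nu.\tag{6}$$

Suppose $y_k\le1-\eta$. Then $u_E\le-\eta p/2$, so $E=O(\epsilon/p)=o(\kappa p)$. Next, $u_W\ge-2\nu$ and $\tau=O(\kappa p)$ give $A\le q+o(q)$. Then $u_F\ge q/2$, so $F=O(\epsilon/q)$. We have shown that
$$y_k\le1-\eta\quad\Longrightarrow\quad A_k\le q+o(q)\ \text{ and }\ F_k=o(\kappa p).\tag{7}$$

**Step 3: (C1).** For $k\ge3$, eq. (4) gives $u_A=\kappa p(\ell_k(y)-y_k+o(1))-F$.

In the first case of (3), $u_A\le-\kappa p\eta/2$. By (6), $A=O(\epsilon/(\kappa p))=o(q)$. Then $u_W\ge\kappa q/2$, so $W=O(\epsilon/(\kappa q))=o(p)$. This contradicts $y_k>\eta$.

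In the second case, (7) gives $u_A\ge\kappa p\eta/2>2\nu$. This contradicts (6).

**Step 4: (C2) and (C3).** Consider input $j$, where $\tau=0$.

If $y_j<7/8$, then (7) and $u_A\le2\nu$ give $\mu_j=o(\kappa)$. Never paying gains $(\kappa-\mu_j)X_j/3$ in the Lagrangian, so $X_j=O(\epsilon/\kappa)=o(q)$. Now (5), (7) and $g_j(\pi)\ge-\epsilon$ give $y_{o_j}\ge1/2-o(1)$.

If $y_j>1/8$, then $Wu_W\le\nu$ gives $A_j\ge q-o(q)$. Then $-Au_A\le\nu$ gives $\mu_j\ge\kappa p/16$. By Lemma A.2, $g_j(\pi)\le32\epsilon/(\kappa p)=o(q)$. Now (5) gives $y_{o_j}\le1/2+o(1)$.

Thus $y$ is a solution, and Lemma B.1 completes the proof. ∎

## D Proof of Theorem 2

### D.1 Proof of item 1

Set $\kappa=N^{-2}$ and $\epsilon=N^{-6}$.

**The game.** The states are the nodes and a sink. The initial state is a uniformly random node. Play waits at node $k$ until step $N+1-k$, when the node is *played*. At that step, agent 1 chooses $a\in\{0,1\}$ and agent 2 chooses $w\in\{0,1\}$. They receive
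$$w+\kappa a(b_k-w)\qquad\text{and}\qquad w(a-\tfrac12),$$
respectively. Play then moves to node $i<k$ with probability $\kappa(b_{ki})_+$ if $a=1$, and with probability $\kappa(-b_{ki})_+$ if $a=0$. Otherwise it moves to the sink. Under every policy, each node is played with probability between $1/N$ and $1/N+1000\kappa$.

Both constraints belong to agent 1. Constraint $j$ has reward $a$ at node $j$, reward $w/2$ at node $o_j$, and threshold $3/(4N)$. Choosing $a=1$ at both inputs guarantees slack $1/(4N)$, so Assumption 1 holds.

Let $\pi$ be a Markov weak $\epsilon$-CE, and let $\mu$ be given by Lemma A.2. The modification just described costs $O(\kappa/N)$, so (2) gives $\|\mu\|_1=O(\kappa)$. Let $A_k$ and $y_k$ be the means of $a$ and $w$ at node $k$. Then
$$Ng_j(\pi)=A_j+\tfrac12y_{o_j}-\tfrac34+o(1).\tag{8}$$

Since $\pi$ is Markov, agent 1's Lagrangian value from node $i$ does not depend on how the node was reached. By induction on $i$, it equals $y_i+O(\kappa)$. After dividing agent 1's payoff by $\kappa$, the one-step game at node $k$ has the form of Lemma A.3 with $u=a(t_k-w)+w/2$. Here $t_k=\ell_k(y)+o(1)$ for $k\ge3$, and $t_j=\mu_j/\kappa$ for $j=1,2$. With $\nu=O(N\epsilon/\kappa)=o(1)$, each of
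$$A_k(y_k-t_k),\quad(1-A_k)(t_k-y_k),\quad y_k(\tfrac12-A_k),\quad(1-y_k)(A_k-\tfrac12)$$
is at most $\nu$. We check the three conditions.

- **(C1).** The first case of (3) forces $A_k=o(1)$ and then $y_k=o(1)$, a contradiction. The second forces $A_k=1-o(1)$ and then $y_k=1-o(1)$, also a contradiction.
- **(C2).** If $y_j<7/8$, then $A_j\le1/2+o(1)$. By (8) and $g_j(\pi)\ge-\epsilon$, we get $y_{o_j}\ge1/2-o(1)$.
- **(C3).** If $y_j>1/8$, then $A_j\ge1/2-o(1)$, and hence $t_j\ge1/16$. Lemma A.2 gives $Ng_j(\pi)\le o(1)$. By (8), $y_{o_j}\le1/2+o(1)$.

So $y$ solves the circuit. ∎

### D.2 Proof of item 2

We use the following consequence of [18]. Let $d:\{1,\dots,T\}^2\to\{0,\pm e_1,\pm e_2\}$ keep $x+d(x)$ in the grid, and suppose it never takes opposite nonzero values at points within distance $1$. A randomized algorithm that finds a zero of every such $d$ with probability $2/3$ needs $T^{\Omega(1)}$ evaluations.

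Take $T=2^n-1$ and colour $\{0,\dots,T\}^2$ as follows. Use colour $1$ if $x_1=0$, and colour $2$ if $x_2=0<x_1$. Elsewhere use colour $j$ if $d(x)=e_j$, and colour $0$ otherwise. The boundary rule of Lemma B.1 holds.

Let $x$ be a point of colour $0$ in a three-coloured square. If $d(x)=-e_j$, then $x_j\ge2$. The square's point of colour $j$ would then have $d=e_j$, which is excluded. So $d(x)=0$.

In the circuit of Lemma B.1, delete the NAND nodes and make each $\chi_{r,c}$ a single *query node*. Now $N=O(n)$. Add $2n$ unconstrained agents with actions $z_i\in\{0,1\}$ to the game of D.1, with the following rules.

- At query node $(r,c)$, agent 1 receives $1$ if the grid point encoded by $z$ has colour $c$.
- From that node, play moves to the $i$th threshold node of copy $r$ with probability $\kappa z_i/(2n)$, and otherwise to the sink.
- New agent $i$ receives $w-1/2$ at the $i$th threshold node of each copy.

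At a query node, define $y$ as agent 1's expected immediate reward. Its Lagrangian value there is again $y+O(\kappa)$, so D.1 applies to all other nodes.

In a good copy, switching from the wrong bit to the correct bit gains new agent $i$ at least $\kappa/(8n)$. So at a query node of that copy, some bit is wrong with probability $O(n^2N\epsilon/\kappa)=o(1)$. Hence the query nodes of good copies are within $\eta$ of the colour indicators. This is all that the proof of Lemma B.1 requires of them.

A Markov weak $\epsilon$-CE therefore identifies a three-coloured square, and four more evaluations find a zero of $d$. An episode plays at most one query node, so it can be simulated with one evaluation. Since $M=2n+2$, the learner needs $2^{\Omega(M)}$ episodes. ∎

## E Properties of Tables

We use two standard facts about chains of tuples, viewed as affine simplices [19, proof of Proposition 2.21 and Section 3.B].

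- Barycentric subdivision commutes with $\partial$ and fixes points. It replaces a $k$-dimensional tuple by at most $(k+1)!$ tuples in its convex hull. Their diameters are at most $k/(k+1)$ times the original.
- $\partial(\alpha\times\beta)=\partial\alpha\times\beta+\alpha\times\partial\beta$.

**Lemma E.1.** *Mapping, subdivision and product send tables to tables. Consider a product of $J$ tables whose chains have at most $n_0$ tuples each.*

1. *Each chain of the product is a sum of at most $D!\,(Jn_0)^D$ tuples.*
2. *In any tuple of the product at $\sigma$, the entries of each component come from a single tuple of that factor at a face of $\sigma$.*

*Proof.* All three operations send vertices to single points. Mapping and subdivision commute with $\partial$.

For the product, apply $\partial$ to (1). Deleting $\lambda_i$ from the first factor of term $i$ gives the same chain as deleting $\lambda_{i-1}$ from the second factor of term $i-1$. These cancel. The remaining terms sum to $(\Phi\smile\Psi)(\partial\sigma)$.

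Iterating (1) splits a $k$-simplex into $J$ faces whose dimensions sum to $k$, in at most $J^k$ ways. At most $k$ of these faces have positive dimension, and the other factors are single points. Each choice of tuples yields at most $k!$ lattice paths. Both claims follow. ∎

**Lemma E.2 (Poincaré–Miranda for tables).** *Let $\Theta$ be a table with points in $\mathbb R^D$. Suppose all points of $\Theta(\sigma)$ have negative $j$th coordinate when $\sigma\subset\{\lambda_j=0\}$, and positive $j$th coordinate when $\sigma\subset\{\lambda_j=\Lambda\}$. Then some tuple of $\Theta$ has $0$ in its convex hull.*

*Proof.* Let $Z$ be the sum of the $D$-simplices of $K$. For a boundary simplex $\sigma$, let $U(\sigma)$ be the intersection of the open half-spaces prescribed by the facets containing $\sigma$. This is a nonempty convex subset of $\mathbb R^D\setminus\{0\}$. If $\sigma'$ is a face of $\sigma$, then $U(\sigma')\subseteq U(\sigma)$.

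Let $\iota$ translate the centre of the box to $0$. On the boundary of $K$, both $\Theta$ and $\iota$ are augmentation-preserving chain maps that send each $\sigma$ to a singular chain in $U(\sigma)$. By the acyclic carrier theorem [20, §13], two such maps are chain homotopic within these sets.

Hence $\Theta(\partial Z)$ is homologous to $\iota(\partial Z)$ in $\mathbb R^D\setminus\{0\}$. The latter generates $\widetilde H_{D-1}(\mathbb R^D\setminus\{0\};\mathbb Z_2)\cong\mathbb Z_2$. If every tuple of $\Theta(Z)$ avoided $0$, then $\Theta(\partial Z)=\partial\Theta(Z)$ would be a boundary in $\mathbb R^D\setminus\{0\}$, a contradiction. ∎

## F Proof of Theorem 3

**Invariant.** Put $t=H+1-h$. We prove the following for all $s$ and $\sigma$, by induction on $t$.

- **(I1)** Every tuple of $\Phi_{h,s}(\sigma)$ consists of grid points in $[0,t]^{M+D}$ and has diameter at most $\delta$.
- **(I2)** The policy $\pi$ stored with a point $v$ of $\Phi_{h,s}(\sigma)$ satisfies $\|V(\pi)-v\|\le2t\delta$. It also satisfies $\mathrm{Reg}_\lambda(\pi)\le7tBH\delta$ for every $\lambda\in\sigma$.

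Both hold at $t=0$ with the empty policy.

For (I1), the points $z(y)$ lie in $[0,t]^{M+D}$. The subdivisions reduce diameters from at most $H$ to at most $\delta$. Rounding down to multiples of $\delta$ preserves this bound.

For (I2), let $[y_0,\dots,y_k]$ and $\theta$ be as in step 4. Let $Q$ be defined as in Lemma A.1 from the true values of the chosen continuation policies. By Lemma E.1 and the induction hypothesis,
$$\|Q(a)-Q_{y_i}(a)\|\le2(t-1)\delta+\delta\qquad\text{for all }a\text{ and }i.$$
So $V(\pi)=\sum_i\theta_i\sum_ax_{y_i}(a)Q(a)$ is within $(2t-1)\delta$ of $\sum_i\theta_iz(y_i)$. It is therefore within $2t\delta$ of $v$.

Fix $\lambda\in\sigma$. The multiplier $\lambda'$ in $y_i$ is a vertex of $\sigma$. Hence the payoffs $L_\lambda(Q)$ and $L_{\lambda'}(Q_{y_i})$ differ by at most $2BH\delta+DH\delta\le3BH\delta$. So each $x_{y_i}$ has swap regret at most $6BH\delta$ in the same game $L_\lambda(Q)$. By convexity, so does their mixture.

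Each continuation policy satisfies (I2) on a face of $\sigma$. Moving the multiplier within $\sigma$ changes its regret by at most $DH\delta\le BH\delta$. Lemma A.1 now gives
$$\mathrm{Reg}_\lambda(\pi)\le6BH\delta+7(t-1)BH\delta+BH\delta=7tBH\delta.$$

**The output exists.** The image of $\mathrm{Id}\smile\Phi_{1,s_1}$ under $\psi$ satisfies the hypothesis of Lemma E.2. So one of its tuples has $0$ in its convex hull. A preimage of that tuple passes the sign test of Algorithm 1.

**The output is an $\epsilon$-CE.** Take any tuple passing the test. Let $\lambda$ be the multiplier of its first point, and let $\pi$ be the returned policy. All multipliers in the tuple are within $\delta$ of $\lambda$. All its value vectors are within $2H\delta+\delta\le\gamma$ of $V(\pi)$. Also,
$$\mathrm{Reg}_\lambda(\pi)\le7BH^2\delta+DH\delta\le8BH^2\delta.$$

For each $j$, the nonpositive value of $\psi_j$ shows that $\lambda_j\le\delta$ or $g_j(\pi)\le2\gamma$. In both cases $\lambda_j\,g_j(\pi)_+\le6\Lambda H\delta$. Therefore
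$$\mathrm{Reg}_\lambda(\pi)+\sum_j\lambda_j\,g_j(\pi)_+\le14BH^2\delta\le\epsilon.$$

By Lemma 4.1, the gap is at most $\epsilon$ and every $\lambda_j\le\Lambda-1$. So no multiplier in the tuple has a coordinate equal to $\Lambda$. The nonnegative value of $\psi_j$ must then come from a point with $v_j\ge c_j+\gamma$. This gives $g_j(\pi)\ge0$.

**Running time.** By (I1), after cancellation each chain has at most
$$n_0=(H/\delta+1)^{M+D}\,3^{D(M+D)}$$
tuples, whatever the step $h$. Step 1 has at most $|G|+1$ factors, so Lemma E.1 bounds the size of its chains. Subdivision multiplies this by $(H/\delta)^{O(D^2\log(D+1))}$. The complex $K$ has $(D\Lambda/\delta)^{O(D)}$ simplices.

Each LP has polynomial bit size, because its data are input entries and grid points. Each stored policy is one distribution together with pointers to policies of the next step. Since $1/\delta=O(DH^3/(\xi\epsilon))$, the stated bound follows. ∎

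## G Proof of Theorem 4

Put $\delta=\epsilon/(8BH^3)$ and write $g=g_1$. Call a policy *low* if $g<0$, *high* if $g>\epsilon/(2\Lambda)$, and a *hit* otherwise.

Call a Markov policy *$\beta$-consistent* for $\lambda$ if, at every $(h,s)$, it has swap regret at most $\beta$ in the Lagrangian one-step game defined by its own continuation values. Lemma A.1 then gives $\mathrm{Reg}_\lambda\le H\beta$.

Every policy constructed below is $4BH^2\delta$-consistent for its multiplier, which lies in $[0,\Lambda]$. Its regret is thus at most $\epsilon/2$. By Lemma 4.1, any hit is an $\epsilon$-CE, so we stop as soon as we meet one.

Given $\lambda$ and the policy at the steps after $h$, we can *complete* it by backward induction. At each remaining step and state, round the payoffs to accuracy $\delta/2$ and solve the CE linear program. The new steps have swap regret at most $\delta$.

**Bisection on the multiplier.** Complete the empty policy at $\lambda=0$. If the result is feasible, return it, since Lemma 4.1 applies. Otherwise it is low.

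The completion at $\lambda=\Lambda$ is high, since otherwise Lemma 4.1 would give $\Lambda\le\Lambda-1$. Bisect until a low policy and a high policy have multipliers within $\delta$ of each other. Fix $\lambda$ to be one of these multipliers. Both policies are $2BH\delta$-consistent for it.

**Bisection on each step.** For $h=H,\dots,1$, suppose we have a low policy $\pi^0$ and a high policy $\pi^1$. Suppose both are $\beta$-consistent and they agree after step $h$.

For $\theta\in(0,1)$, define $\pi^\theta$ as follows. Keep the common later steps, use $(1-\theta)\pi^0_h+\theta\pi^1_h$ at step $h$, and complete the earlier steps. The one-step games at step $h$ are the same for $\pi^0$ and $\pi^1$. So $\pi^\theta$ is $\beta$-consistent by convexity.

Bisect on $\theta$ until a low policy and a high policy have parameters within $\delta$ of each other. This needs no continuity in $\theta$. Then replace step $h$ of the low policy by step $h$ of the high one.

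The replacement changes every value coordinate by at most $H\delta<\epsilon/(2\Lambda)$. So the new policy is either a hit or still low. Its swap regrets at earlier steps grow by at most $2BH\delta$. We now have a low and a high policy that agree from step $h$ onward and are $(\beta+2BH\delta)$-consistent.

Throughout, $\beta\le2(H+1)BH\delta\le4BH^2\delta$. If no hit occurred, then after $h=1$ the same policy would be both low and high. So the procedure stops at a hit.

It uses $O(\log(\Lambda/\delta)+H\log(1/\delta))$ completions. Rounding keeps all bit sizes polynomial. ∎
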